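\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\Sp{{\mathbb S}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}

\begin{document}
\title{Quantifying the constant trace property in high-degree polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
The constant trace property of moment relaxations comes from the fact that $1$ is an interior point of the truncated quadratic module $Q_k(g)$. We ask how deep inside it lies. Let $1/\kappa_k$ be its distance to the boundary in the supremum norm of the feasible set. Coefficient estimates give $\kappa_k\le e^{O(k)}$. We prove that $\kappa_k\le k^{O(1)}$ for every system of inequalities that includes a ball constraint and satisfies the Mangasarian--Fromovitz condition. This gives Putinar certificates with no increase in degree, an approximation ratio for the lowest-order relaxation that is polynomial in the degree, and a polynomially conditioned constant trace formulation. For the unit ball of $\R^n$ we find the exact exponent: $\kappa_k=k^{(n-1)/4+o(1)}$. For degenerate constraints the growth can be superpolynomial, and even exponential.
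\end{abstract}
{\small \tableofcontents}

\section{Introduction}
This paper concerns moment relaxations whose objective uses all the available degree. Given polynomials $f$ and $g=\{g_1,\dots,g_m\}$ in $n$ variables, consider the polynomial optimization problem (POP)
\begin{equation}\label{eq:pop}
f^\star:=\min\{f(\x):\x\in S\}\,,\qquad S:=\{\x\in\R^n: g_i(\x)\ge0\,,\ i\in[m]\}\,.
\end{equation}
Its moment relaxation of order $k$ \cite{Las01} is defined when $f$ and the $g_i$ have degree at most $2k$. It returns a lower bound $\tau_k\le f^\star$, certified by an element of the truncated quadratic module $Q_k(g)$.

\paragraph{From the constant trace property to a number.}
Mai, Lasserre, Magron and Wang \cite{MLMW} say that a POP has the \emph{constant trace property} (CTP) if, in a suitable basis, the matrix variable of each relaxation has constant trace. When $S$ has nonempty interior, they show that CTP is equivalent to $1$ being interior to every $Q_k(g)$, and that a ball constraint is enough for this \cite[Theorems 3.3 and 3.5]{MLMW}. These statements are qualitative, and the basis produced by their proof behaves badly in computations \cite[Remark 3.7]{MLMW}.

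We ask \emph{how far $1$ is from the boundary of $Q_k(g)$, for fixed $g$ and growing $k$}. To make the question independent of any basis, we use the norm $\|f\|_S:=\max_S|f|$. The distance is then $1/\kappa_k$, where
\begin{equation}\label{eq:kappa}
\kappa_k:=\min\{c\,:\ c\,\|f\|_S-f\in Q_k(g)\ \text{ for all } f \text{ of degree at most }2k\}\,.
\end{equation}

\paragraph{Earlier estimates.}
The number $(\kappa_k+1)/2$ is the worst approximation ratio of the relaxation of order $k$ over objectives of degree $2k$. Nie \cite{Nie} bounded this ratio, with emphasis on fixed degree and growing $n$. Strictly positive decompositions of $1$ were studied by Lasserre \cite{LasPell} and by Henrion, Ibrahim and Magron \cite{HIM}. The latter authors find the best smallest Gram eigenvalue for balls and boxes in the monomial basis. Estimates in that basis control $f$ through its coefficients, which can exceed $\|f\|_S$ by an exponential factor, so they give $\kappa_k\le e^{O(k)}$. On a few symmetric domains one can do better with exact identities for orthogonal polynomials, such as those of \cite{LX}. We know of no subexponential bound for general constraints, and of no sharp exponent for the ball when $n\ge2$.

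\paragraph{Effective Positivstellens\"atze.}
Degree bounds for Putinar's theorem have progressed from \cite{NS,BM} to the recent optimal results \cite{BGH,ZG}. For an objective of \emph{fixed} degree, the worst-case error is of order $(\log k)^4/k^2$ in general \cite{BGH,ZG}, and of order $k^{-4}$ when the active gradients are linearly independent \cite{BGH}. The constants depend on the degree of the objective, and the order has to be large compared with that degree. These results therefore do not bound $\kappa_k$, for which no spare degree is available.

\paragraph{Contribution.}
Our results, summarized in Table \ref{tab}, are the following.
\begin{enumerate}
\item In Section \ref{sec:main} we prove that $\kappa_k\le k^C$ under the Mangasarian--Fromovitz constraint qualification (MFCQ). Thus a positive polynomial of degree $2k$ with $\max_Sf\le(1+k^{-C})\min_Sf$ has a Putinar certificate of degree $2k$. The same proof gives a subexponential bound whenever $S$ is the closure of its interior.
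\item In Section \ref{sec:ctp} we deduce that all feasible moment and localizing matrices are dominated by $k^C$ times those of Lebesgue measure on $S$. This gives a CTP formulation with polynomial trace and a feasible matrix $\mathbf X\succeq\mathbf I$. Section \ref{sec:deg} shows that the bounds of item 1 fail without their hypotheses.
\item In Section \ref{sec:ball} we show that $\kappa_k=k^{(n-1)/4+o(1)}$ for the unit ball. The same exponent measures the gap between nonnegative forms and sums of squares of high degree in $n+1$ variables.
\end{enumerate}
The main tool for item 1 is Skoda's division theorem \cite{Skoda}. The closest use of $L^2$ methods that we know is by Finski \cite{Fin1,Fin2}, who compares submultiplicative norms on section rings with supremum norms and estimates the multiplication map.

\begin{table}
\caption{\small Growth of $\kappa_k$ in the presence of a ball constraint.}\label{tab}
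\small
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Hypothesis & Upper bound & Lower bound for an instance\\
\hline
$S$ has nonempty interior & $e^{O(k)}$ (elementary) & $e^{\Omega(k)}$\\
\hline
$S$ is the closure of its interior & $\exp(O(k^{1-\theta}))$, $\theta>0$ & $k^{\Omega(\log k)}$ (using \cite{BGH})\\
\hline
MFCQ & $k^{O(1)}$ & $k^{\Omega(1)}$\\
\hline
$g=\{1-\|\x\|_2^2\}$ & $k^{(n-1)/4+o(1)}$ & $\Omega(k^{(n-1)/4}/\log k)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Notation and preliminary results}
We write $\R[\x]_d$ and $\CC[\x]_d$ for the polynomials of degree at most $d$, and $\|p\|_1$ for the $l_1$-norm of the coefficients of $p$. Let $[m]:=\{1,\dots,m\}$, $g_0:=1$ and $\lceil g_i\rceil:=\lceil\deg(g_i)/2\rceil$. The cone $Q_k(g)$ consists of the finite sums of terms $g_ip^2$ with $0\le i\le m$, $p$ real and $\deg p\le k-\lceil g_i\rceil$. For a complex vector $z$, $|z|$ is the Euclidean norm and $\langle z\rangle:=(1+|z|^2)^{1/2}$. Integrals with no indicated domain or measure are Lebesgue integrals over $\CC^n$.

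\paragraph{Standing assumptions.}
The $g_i$ are nonzero, $S$ has nonempty interior, and $R-\|\x\|_2^2\in g$ for some $R>0$. Rescaling $\x$ does not change $\kappa_k$, so we take $R=1$. We always assume $k\ge2$ and $k\ge\max_i\lceil g_i\rceil$. The letters $C,c$ denote positive constants that depend only on $g$ and may change from line to line.

We call $S$ \emph{fat} if it is the closure of its interior. \emph{MFCQ} holds if for each $x^0\in S$ there is $v\in\R^n$ such that $\nabla g_i(x^0)\cdot v>0$ whenever $g_i(x^0)=0$. In that case $x+rv'$ is interior to $S$ for $x\in S$ near $x^0$, $v'$ near $v$ and small $r>0$. Hence $S$ is fat and, by compactness,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{x'\in S:|x'-x|\le r\}\ge c\,r^n\qquad(x\in S,\ 0<r\le1)\,.
\end{equation}

\paragraph{Pseudo-moment functionals.}
Let $\mathcal L_k$ be the set of linear functionals $L$ on $\R[\x]_{2k}$ that are nonnegative on $Q_k(g)$ and satisfy $L(1)=1$. Then $\tau_k=\min_{L\in\mathcal L_k}L(f)$. The cone $Q_k(g)$ is closed because $S$ has nonempty interior \cite[Section 4.1]{Mar}, and $1$ is interior to it \cite{MLMW}. Therefore, for $f\in\R[\x]_{2k}$,
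\begin{equation}\label{eq:dual}
f\in Q_k(g)\iff L(f)\ge0\ \text{ for all }L\in\mathcal L_k\,.
\end{equation}
Extend $L$ to complex polynomials by linearity. For $p\in\CC[\x]_k$ put $\|p\|_L:=L(p\bar p)^{1/2}$, where $\bar p$ has the conjugate coefficients. This is a seminorm, and $|L(pq)|\le\|p\|_L\|q\|_L$. For real $u$,
\begin{equation}\label{eq:contr}
1-u^2\in Q_t(g)\,,\ \deg h\le k-t\quad\Longrightarrow\quad\|uh\|_L\le\|h\|_L\,.
\end{equation}
Since $1-x_j^2\in Q_1(g)$, it follows that
\begin{equation}\label{eq:l1}
\|ph\|_L\le\|p\|_1\|h\|_L\qquad(\deg p+\deg h\le k)\,.
\end{equation}

\paragraph{Extremal function.}
Siciak's extremal function of $S$ is
\[
V(z):=\sup\{d^{-1}\log|p(z)|\,:\ d\ge1,\ p\in\CC[\x]_d,\ \|p\|_S\le1\}\ge0\,,\qquad z\in\CC^n .
\]
Thus $|p|\le\|p\|_Se^{dV}$ for $p\in\CC[\x]_d$. Suppose that $S$ is fat. Paw{\l}ucki and Ple\'sniak \cite{PP} proved, for every fat compact subanalytic set, that $V(z)\le C\dist(z,S)^\beta$ when $\dist(z,S)\le1$, for some $\beta\in(0,1]$. Applying this to translates of polynomials, an argument due to B{\l}ocki, gives
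\begin{equation}\label{eq:holder}
|V(z)-V(z')|\le C|z-z'|^\beta\qquad(|z-z'|\le1)\,.
\end{equation}
So $V$ is continuous and plurisubharmonic (psh), and $V-\log\langle z\rangle$ is bounded. We use two standard facts about an entire function $h$ and a real number $s\ge0$:
\begin{gather}
\int|h|^2\langle z\rangle^{-2s}<\infty\quad\Longrightarrow\quad h\text{ is a polynomial of degree}<s-n\,,\label{eq:deg}\\
\|h\|_S^2\le(s+2)^C\int_{\dist(z,S)\le1}|h|^2e^{-2sV}\,.\label{eq:mean}
\end{gather}
The first follows from the orthogonality of monomials for radial weights. The second is the mean value inequality on balls of radius $(s+2)^{-1/\beta}$ centered in $S$, on which $sV\le C$.

\paragraph{Division and extension.}
We need the following special cases of two classical theorems.
\begin{theorem}\label{th:skoda}
(Skoda \cite[Th\'eor\`eme 1]{Skoda}) Let $\varphi$ be psh on $\CC^n$, and let $q=(q_j)$ be a finite family of at least $n+1$ entire functions. If $f$ is entire and $I:=\int|f|^2|q|^{-2(n+2)}e^{-\varphi}<\infty$, then $f=\sum_jq_jh_j$ for entire functions $h=(h_j)$ with $\int|h|^2|q|^{-2(n+1)}e^{-\varphi}\le(n+1)I$.
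\end{theorem}
\begin{theorem}\label{th:horm}
(H\"ormander \cite[Theorem 4.4.3]{Hor}) Let $\varphi$ be psh on $\CC^n$, with $|\varphi(z)-\varphi(z')|\le C_0$ for $|z-z'|\le1$. There is an entire function $U$ with $U(0)=1$ and $\int|U|^2e^{-\varphi}\langle z\rangle^{-6n}\le C(n,C_0)\,e^{-\varphi(0)}$.
\end{theorem}

\section{Quantifying CTP for general POPs}
We first interpret $\kappa_k$. We then bound it, apply the bound to constant trace formulations, and test the hypotheses on two examples.

\subsection{Equivalent descriptions of $\kappa_k$}
\begin{lemma}\label{lem:equiv}
The following statements hold:
\begin{enumerate}
\item $\kappa_k=\max\{|L(f)|:L\in\mathcal L_k,\ f\in\R[\x]_{2k},\ \|f\|_S\le1\}\le e^{Ck}$.
\item $\kappa_k$ is the least $c$ such that every $L\in\mathcal L_k$ is represented by a signed measure on $S$ of total variation at most $c$.
\item The supremum of $(f^\star-\tau_k)/(\max_Sf-f^\star)$ over nonconstant $f\in\R[\x]_{2k}$ equals $(\kappa_k-1)/2$. In particular, a positive $f\in\R[\x]_{2k}$ with $\max_Sf\le(1+2/\kappa_k)f^\star$ belongs to $Q_k(g)$.
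\end{enumerate}
\end{lemma}
\begin{proof}
The equality in 1 follows from \eqref{eq:dual}. By \eqref{eq:l1} we have $|L(\x^\alpha)|\le1$, and $\|f\|_1\le e^{Ck}\|f\|_S$ because $S$ contains a cube. Statement 2 follows from 1 by the Hahn--Banach and Riesz theorems. For 3, normalize $f$ so that $f^\star=-1$ and $\max_Sf=1$; then $\tau_k\ge-\kappa_k$. Conversely, if $\|f\|_S\le1$ and $L(f)=-\kappa_k<-1$, then $f^\star-\tau_k\ge\kappa_k-1$ and $\max_Sf-f^\star\le2$. The last assertion follows from \eqref{eq:dual}.
\end{proof}

\subsection{A sufficient condition for polynomial growth}\label{sec:main}
\begin{theorem}\label{th:main}
The following statements hold:
\begin{enumerate}
\item If $g$ satisfies MFCQ, then $\kappa_k\le k^C$.
\item If $S$ is fat, then $\kappa_k\le\exp(Ck^{1-\theta})$ for some $\theta\in(0,1)$.
\end{enumerate}
\end{theorem}

For the rest of this subsection $S$ is fat. We start with a family of polynomials whose bounds have short certificates. Choose $M>0$ such that every $2M-g_i$ lies in some $Q_t(g)$. Put $N:=n+m$ and
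\[
u_j:=x_j\quad(j\in[n])\,,\qquad u_{n+i}:=1-g_i/M\quad(i\in[m])\,.
\]
By the identity $2(1-u^2)=(1-u)^2(1+u)+(1+u)^2(1-u)$, there is an integer $D\ge1$ such that $1-u_j^2\in Q_D(g)$ and $\deg u_j\le D$ for all $j\in[N]$. As in \cite{LasPell}, we read Pell's equation for the Chebyshev polynomials as a certificate:
\begin{equation}\label{eq:pell}
1-T_t(u_j)^2=(1-u_j^2)\,U_{t-1}(u_j)^2\in Q_{Dt}(g)\,.
\end{equation}
Let $G(\cos\phi):=|\im\phi|$ be the Green function of $[-1,1]$, and define
\[
\Psi:=\max_{j\in[N]}G(u_j)\,,\qquad q_t:=(1,T_t(u_1),\dots,T_t(u_N))\,.
\]
The function $\Psi$ is continuous and psh on $\CC^n$, vanishes exactly on $S$, and satisfies $\Psi\ge\log\langle z\rangle-C$. From $\sinh(tG)\le|T_t|\le\cosh(tG)$ we get
\begin{equation}\label{eq:qt}
\tfrac12e^{t\Psi}\le|q_t|\le\sqrt{N+1}\,e^{t\Psi}\,.
\end{equation}
Since also $|q_t|\le\sqrt{N+1}\,e^{DtV}$, letting $t\to\infty$ gives $\Psi\le DV$. The constraint qualification is used only for the reverse comparison.

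\begin{lemma}\label{lem:compare}
There are $a>0$ and $\theta\in(0,1]$ such that $a\,t^\theta V\le1+t\Psi$ on $\CC^n$ for all $t\ge1$. Under MFCQ one can take $\theta=1$.
\end{lemma}
The proof is given in Appendix \ref{app:compare}. The next lemma splits a polynomial into products without any loss of degree. For smooth positive metrics, estimates of this kind appear in \cite{Fin1}; here the weight $V$ is only H\"older continuous.

\begin{lemma}\label{lem:factor}
Let $d\ge2$ and $0\le\ell\le d$ be integers. Every $f\in\CC[\x]_d$ is a finite sum $\sum_jp_jh_j$ with $\deg p_j\le\ell$, $\deg h_j\le d-\ell$ and $\sum_j\|p_j\|_S\|h_j\|_S\le d^C\|f\|_S$.
\end{lemma}
The proof is given in Appendix \ref{app:factor}.

The central step is a Horner scheme. We divide a polynomial by $q_t$, discard the Chebyshev factors by \eqref{eq:contr}, and repeat with the quotients. The discarded degrees may add up to much more than $k$, but no intermediate polynomial has degree above $k$. Each division costs a constant factor and frees some degree, which allows a larger $t$ in the next one. When $\theta=1$ the free degree grows geometrically, so $O(\log k)$ divisions suffice.

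\begin{proposition}\label{prop:key}
Let $B:=(n+2)D$, $k\ge B$ and $L\in\mathcal L_k$. With $\theta$ as in Lemma \ref{lem:compare}, every $p\in\CC[\x]_{k-B}$ satisfies
\[
\|p\|_L\le\exp\Big(C\sum_{t=1}^kt^{-\theta}\Big)\,\|p\|_S\,.
\]
\end{proposition}
\begin{proof}
For real $s,b\ge0$ with $s+Db\le k$, let
\[
E(s,b):=\sup\Big\{\|h\|_L\,:\ h\text{ entire},\ \int|h|^2e^{-2sV-2b\Psi}\le1\Big\}\,.
\]
By $\Psi\le DV$ and \eqref{eq:deg}, each such $h$ is a polynomial of degree at most $s+Db$. So $E(s,b)$ is well defined and finite.

\emph{Step 1: one division.} We claim that there is $C_1\ge1$, depending only on $g$, such that for every integer $t\ge1$,
\begin{equation}\label{eq:step}
E(s,b+t)\le C_1E(s,b)\qquad\text{if }b\ge(n+1)t\text{ and }s+D(b+t)\le k\,.
\end{equation}
Let $\int|f|^2e^{-2sV-2(b+t)\Psi}\le1$. Apply Theorem \ref{th:skoda} to $q_t$ with the psh weight $\varphi:=2sV+2(b-(n+1)t)\Psi$. By \eqref{eq:qt} we have $I\le4^{n+2}$, and we obtain
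\[
f=h_0+\sum_{j\in[N]}T_t(u_j)h_j\,,\qquad\int|h|^2e^{-2sV-2b\Psi}\le(n+1)\,4^{n+2}(N+1)^{n+1}\,.
\]
Each $h_j$ has degree at most $s+Db\le k-Dt$. Hence \eqref{eq:contr} and \eqref{eq:pell} give $\|f\|_L\le\sum_{j=0}^N\|h_j\|_L$, which proves \eqref{eq:step}.

\emph{Step 2: the case $s=0$.} For an integer $b$ with $n+2\le b\le k/D$, take $t:=\lfloor b/(n+2)\rfloor\ge b/(2n+4)$. Then $b-t\ge(n+1)t$, so $E(0,b)\le C_1E(0,b-t)$. After $O(\log k)$ such steps we reach $b=n+1$. The polynomials defining $E(0,n+1)$ form a bounded subset of a fixed finite-dimensional space, so $E(0,n+1)\le C$ by \eqref{eq:l1}. Thus $E(0,b)\le k^C$ for all integers $b$ with $n+1\le b\le k/D$.

\emph{Step 3: increasing $s$.} For $0\le s\le k-B$ put
\[
t(s):=\lfloor(k-s)/B\rfloor\ge1\,,\qquad F(s):=E(s,(n+1)t(s))\,.
\]
Write $t=t(s)$ and let $s':=\min\{s+at^\theta,\,k-B\}$. Since $t(s')\le t$, Lemma \ref{lem:compare} gives
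\[
s'V+(n+1)t(s')\Psi\le sV+(n+2)t\Psi+1\,.
\]
Together with \eqref{eq:step}, this yields $F(s')\le e\,E(s,(n+2)t)\le e\,C_1F(s)$. Iterate the map $s\mapsto s'$ from $0$ to $k-B$. Because $t(\cdot)$ is nonincreasing, every step except possibly the last contributes at least $1$ to
\[
\int_0^{k-B}\frac{ds}{a\,t(s)^\theta}\le\frac Ba\sum_{t=1}^kt^{-\theta}\,.
\]
This bounds the number of steps. By Step 2, and since $\log k\le\sum_{t\le k}t^{-\theta}$, we get $F(k-B)\le\exp(C\sum_{t\le k}t^{-\theta})$.

Finally, $F(k-B)=E(k-B,n+1)$, and every $p\in\CC[\x]_{k-B}$ satisfies
\[
\int|p|^2e^{-2(k-B)V-2(n+1)\Psi}\le\|p\|_S^2\int e^{-2(n+1)\Psi}\le C\|p\|_S^2\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Each $\kappa_k$ is finite, so we may assume $k\ge B$. Let $L\in\mathcal L_k$, and let $K$ be the exponential factor in Proposition \ref{prop:key}. Given $P\in\CC[\x]_k$, write $P=\sum_jp_jh_j$ by Lemma \ref{lem:factor} with $d=k$ and $\ell=B$. On $\CC[\x]_B$ we have $\|\cdot\|_1\le C\|\cdot\|_S$, so \eqref{eq:l1} gives
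\[
\|P\|_L\le\sum_j\|p_j\|_1\|h_j\|_L\le k^CK\|P\|_S\,.
\]
Given $f\in\R[\x]_{2k}$, write $f=\sum_jP_jP_j'$ by Lemma \ref{lem:factor} with $d=2k$ and $\ell=k$. Then $|L(f)|\le\sum_j\|P_j\|_L\|P_j'\|_L\le k^CK^2\|f\|_S$. Now $K\le k^C$ if $\theta=1$, and $K\le\exp(Ck^{1-\theta})$ if $\theta<1$. Both statements follow from Lemma \ref{lem:equiv}.
\end{proof}

\subsection{A polynomially conditioned constant trace formulation}\label{sec:ctp}
For a sequence $\y=(y_\alpha)_{|\alpha|\le2k}$, let $L_\y$ be the functional $\x^\alpha\mapsto y_\alpha$. Let $\mathbf v_i$ be the vector of monomials of degree at most $k-\lceil g_i\rceil$. As in \cite{MLMW}, $\mathbf D_k(\y)$ is the block diagonal matrix whose blocks are the moment and localizing matrices $L_\y(g_i\mathbf v_i\mathbf v_i^\top)$, $0\le i\le m$. Let $\y^\mu$ be the moment sequence of the uniform probability measure $\mu$ on $S$.

\begin{corollary}\label{cor:ctp}
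Assume MFCQ. Then:
\begin{enumerate}
\item $\mathbf D_k(\y)\preceq k^C\,\mathbf D_k(\y^\mu)$ whenever $y_{\mathbf 0}=1$ and $\mathbf D_k(\y)\succeq0$.
\item There are $a_k\le k^C$ and a block diagonal matrix $\mathbf P_k\succ0$ such that $\mathbf P_k\mathbf D_k(\y^\mu)\mathbf P_k\succeq\mathbf I$, and $\trace(\mathbf P_k\mathbf D_k(\y)\mathbf P_k)=a_k$ for every $\y$ with $y_{\mathbf 0}=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $f\in\R[\x]_{2k}$ and $\eta:=k^{-1/\beta}$. By \eqref{eq:holder}, $|f|\le C\|f\|_S$ on the complex $\eta$-neighborhood of $S$. By Cauchy's estimate, $|f|\ge\|f\|_S/2$ within distance $c\eta$ of a maximizer of $|f|$ on $S$. So \eqref{eq:vol} gives $\|f\|_S\le k^C\int|f|\,d\mu$. For $f=g_ip^2$, Theorem \ref{th:main} now yields $L_\y(g_ip^2)\le k^C\int g_ip^2\,d\mu$, which is statement 1.

Let $\mathbf H_i$ be the blocks of $\mathbf D_k(\y^\mu)^{-1}$ and $w:=\sum_{i=0}^mg_i\mathbf v_i^\top\mathbf H_i\mathbf v_i$. Then $L_\y(w)=\trace(\mathbf D_k(\y^\mu)^{-1}\mathbf D_k(\y))$, so $a_k:=\max_{L\in\mathcal L_k}L(w)\le k^C$ by statement 1. By \eqref{eq:dual}, $a_k-w\in Q_k(g)$. Hence $a_k=\sum_ig_i\mathbf v_i^\top\mathbf G_i\mathbf v_i$ with $\mathbf G_i\succeq\mathbf H_i$. The matrix $\mathbf P_k$ with blocks $\mathbf G_i^{1/2}$ has both required properties.
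\end{proof}

\subsection{Degenerate descriptions}\label{sec:deg}
MFCQ cannot be replaced by fatness in the first statement of Theorem \ref{th:main}, even for a convex body. This follows from a recent lower bound on convergence rates.

\begin{example}\rm
Let $g=\{x_1,\ x_2,\ x_1x_2x_3+x_3^5,\ 1-\|\x\|_2^2\}$, so that $S$ is the nonnegative octant of the unit ball of $\R^3$. By \cite[Theorem 2.4]{BGH}, whose proof is supplied there in Lean, $x_3+\varepsilon\notin Q_k(g)$ for $\varepsilon=c(\log k)^4/k^2$ and all large $k$. So $u:=1-2x_3$ satisfies $L(u)\ge1+2\varepsilon$ for some $L\in\mathcal L_k$. From $T_{2t}=2T_t^2-1$ and $L(p^2)\ge L(p)^2$, induction gives $L(T_t(u))\ge T_t(1+2\varepsilon)$ for every power of two $t\le k$. As $\|T_t(u)\|_S=1$, taking $t\ge k/2$ gives $\kappa_k\ge\frac12\exp(c\log^2k)$.
\end{example}

Fatness cannot be removed from the second statement.

\begin{example}\rm
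Let $n=1$ and, before rescaling, $g=\{9-x^2,\ (1-x^2)(x-2)^4\}$. Then $S=[-1,1]\cup\{2\}$. For $\delta>0$ define
\[
3L(f):=\int_{-1}^1f\,dx+f(2)+\delta f''(2)\,.
\]
Clearly $L(g_2p^2)\ge0$. Let $w\in\{1,g_1\}$, $p\in\R[x]_k$ and $A:=|p(2)|+|p'(2)|+|p''(2)|$. With the norm of $L^2[-1,1]$,
\[
3L(wp^2)\ge\|p\|_2^2+p(2)^2-C\delta|p(2)|A\ge\|p\|_2^2-C\delta^2A^2\,.
\]
Expansion in Legendre polynomials gives $A\le k^C\varrho^k\|p\|_2$ with $\varrho=2+\sqrt3$. So $L\in\mathcal L_k$ for some $\delta=k^{-C}\varrho^{-k}$. The polynomial $f=(x-2)^2T_{2k-2}$ has $\|f\|_S\le9$ and $3L(f)\ge\delta\varrho^{2k-2}-18$. Hence $\kappa_k\ge e^{ck}$ for large $k$.
\end{example}

\section{The exact exponent for the ball}\label{sec:ball}
For the interval described by $1-x^2$, the Markov--Luk\'acs theorem gives $\kappa_k=1$. In higher dimensions a power of $k$ is unavoidable.

\begin{theorem}\label{th:ball}
Let $n\ge2$ and $g=\{1-\|\x\|_2^2\}$. For every $\varepsilon>0$,
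\[
c\,\frac{k^{(n-1)/4}}{\log k}\ \le\ \kappa_k\ \le\ C_\varepsilon\,k^{(n-1)/4+\varepsilon}\,.
\]
\end{theorem}

The proof takes place on the unit sphere $\Sp\subset\R^{n+1}$. Let $\mathcal P_d$ be the space of restrictions to $\Sp$ of polynomials of degree at most $d$. A \emph{state} is a real linear functional $L$ on $\mathcal P_{2k}$ with $L(1)=1$ and $L(p^2)\ge0$ for all real $p\in\mathcal P_k$. On $\Sp$ we have $g_1=x_{n+1}^2$, so a state restricts to an element of $\mathcal L_k$. Conversely, each $L\in\mathcal L_k$ extends to the state $p(\x)+x_{n+1}q(\x)\mapsto L(p)$. Theorem \ref{th:ball} therefore follows from Lemma \ref{lem:equiv} and the next two propositions.

\begin{proposition}\label{prop:lower}
There are a state $L$ and a nonzero spherical harmonic $Y$ of degree $2k$, even in $x_{n+1}$, with $L(Y)\ge c\,k^{(n-1)/4}(\log k)^{-1}\|Y\|_\Sp$.
\end{proposition}
\begin{proposition}\label{prop:upper}
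Every state $L$ and every real $f\in\mathcal P_{2k}$ satisfy $|L(f)|\le C_\varepsilon k^{(n-1)/4+\varepsilon}\|f\|_\Sp$.
\end{proposition}
The proofs are given in Appendices \ref{app:lower} and \ref{app:upper}. The first uses random signs, in the manner of Kahane--Salem--Zygmund. The second treats the harmonics of degree below about $2k-\sqrt k$ with zonal kernels, a method used for sums of squares by Fang and Fawzi \cite{FF}. The remaining harmonics are decomposed along great circles and factored in the Hardy space of each circle.

\begin{corollary}
Fix $n\ge2$. The least $\lambda$ such that $\lambda\|F\|_\Sp\|\x\|_2^{2k}-F$ is a sum of squares, for every form $F$ of degree $2k$ in $n+1$ variables, is $k^{(n-1)/4+o(1)}$.
\end{corollary}
\begin{proof}
The harmonic $Y$ is a form of degree $2k$, which gives the lower bound. By Proposition \ref{prop:upper} and duality, $C_\varepsilon k^{(n-1)/4+\varepsilon}\|F\|_\Sp-F$ is a sum of squares of elements of $\mathcal P_k$. Averaging over $\x\mapsto\pm\x$, we may take each of these even or odd. Each is then the restriction of a form of degree $k$ or $k-1$. In the second case, multiply its square by $\|\x\|_2^2$.
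\end{proof}

\section{Conclusion}
Under MFCQ, the interior point behind the constant trace property stays at an inverse polynomial distance from the boundary of $Q_k(g)$. Pseudo-moments are then moments of a signed measure on $S$ of polynomial total variation, up to and including the top degree.

Three questions remain open. Our exponent depends on $g$, and we do not know whether it can be bounded in terms of $n$ alone. For fat sets with degenerate descriptions there is a gap between $k^{c\log k}$ and $\exp(Ck^{1-\theta})$. Finally, apart from the sphere, we have not treated equality constraints.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}
\begin{proof}
It suffices to show that $V\le C(\Psi+\Psi^\theta)$, since $t^\theta\Psi\le t\Psi$ and $(t\Psi)^\theta\le1+t\Psi$. We have $V\le\Psi+C$, so this bound holds wherever $\Psi$ exceeds a fixed positive number. The sublevel sets of $\Psi$ are compact and shrink to $S$. It therefore remains to prove $V\le C\Psi^\theta$ in a complex neighborhood of each point of $S$.

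The continuous semialgebraic function $\max_j\dist(u_j(z),[-1,1])$ vanishes exactly on $S$, and is at most $C\Psi$ where $\Psi\le1$. By the {\L}ojasiewicz inequality, $\dist(z,S)\le C\Psi^{\theta'}$ there for some $\theta'\in(0,1]$. With \eqref{eq:holder} this proves the claim for $\theta=\beta\theta'$.

Now assume MFCQ. We pass a real parabola lying in $S$ through each complex point near $S$; polynomial curves are also the tool of \cite{PP}. Fix $x^0\in S$. Choose $v\in\R^n$ and a real ball $\mathcal U$ centered at $x^0$ such that, on $\mathcal U$, we have $\nabla g_i\cdot v\ge1$ for the constraints active at $x^0$ and $g_i>0$ for the others.

Let $z=x+\mathrm iy$ be close to $x^0$, and let $\varepsilon:=\Psi(z)$. If $\varepsilon=0$, then $z\in S$ and $V(z)=0$, so assume $0<\varepsilon\le1$. From $G(z_j)\le\varepsilon$ we get $|y_j|\le\sinh\varepsilon$. Thus $y=\varepsilon w$ with $|w|\le C$. Next, $u_{n+i}(z)=\cos\phi$ with $|\im\phi|\le\varepsilon$. Hence
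\[
g_i(z)=2M\sin^2(\phi/2)=(\alpha+\mathrm i\varepsilon\gamma)^2\,,\qquad\alpha,\gamma\in\R\,,\quad|\alpha|,|\gamma|\le C\,.
\]
The real polynomial $r\mapsto g_i(x+rw)-(\alpha+r\gamma)^2$ has bounded degree and coefficients, and it vanishes at $r=\pm\mathrm i\varepsilon$. Its quotient by $r^2+\varepsilon^2$ therefore has bounded coefficients. So for some constant $C_2$,
\[
g_i(x+rw)\ge-C_2(r^2+\varepsilon^2)\qquad(r\in[-1,1],\ i\in[m])\,.
\]
Put $\Gamma(r):=x+rw+C_2(r^2+\varepsilon^2)v$, so that $\Gamma(\mathrm i\varepsilon)=z$. There is $r_0\in(0,1]$ such that, for all $z$ close enough to $x^0$ and all $r\in[-r_0,r_0]$, the segment from $x+rw$ to $\Gamma(r)$ lies in $\mathcal U$. Along this segment each active $g_i$ increases by at least $C_2(r^2+\varepsilon^2)$. Hence $\Gamma([-r_0,r_0])\subseteq S$.

If $p\in\CC[\x]_d$ and $\|p\|_S\le1$, then $p\circ\Gamma$ has degree at most $2d$ and is bounded by $1$ on $[-r_0,r_0]$. The Bernstein--Walsh inequality gives $\log|p(z)|\le2d\,G(\mathrm i\varepsilon/r_0)\le2d\varepsilon/r_0$. Thus $V(z)\le2\Psi(z)/r_0$.
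\end{proof}

\subsection{Proof of Lemma \ref{lem:factor}}\label{app:factor}
\begin{proof}
\emph{Step 1: nearly extremal polynomials.} We claim that for every $\ell\ge1$ and $z^0\in\CC^n$ there is $p\in\CC[\x]_\ell$ with
\begin{equation}\label{eq:near}
\|p\|_S\le(2\ell)^C\,,\qquad|p(z^0)|\ge e^{\ell V(z^0)}\,.
\end{equation}
For $\ell<2n$, a constant multiple of $1$ or of some $x_j^\ell$ works. Let $\ell\ge2n$ and $\eta:=\ell^{-1/\beta}\le1/2$.

First consider a point $w$ with $|w|\le1/\eta$. By \eqref{eq:holder}, Theorem \ref{th:horm} applies to $\varphi(z):=2(\ell-2n)V(w+\eta z)$, with $C_0$ independent of $\ell$ and $w$. The function $p_w(z):=e^{\ell V(w)}U((z-w)/\eta)$ satisfies $p_w(w)=e^{\ell V(w)}$ and
\[
\int|p_w|^2e^{-2(\ell-2n)V}\langle(z-w)/\eta\rangle^{-6n}\le Ce^{4nV(w)}\le\ell^C\,.
\]
By \eqref{eq:deg} and \eqref{eq:mean}, $p_w\in\CC[\x]_\ell$ and $\|p_w\|_S\le\ell^C$.

We reduce a general $z^0$ to this case by a projective map close to the identity. Choose a linear form $\lambda$ of norm $\eta$ with $\lambda(z^0)=\eta|z^0|$. Put $w:=z^0/(1+\lambda(z^0))$, so that $|w|\le1/\eta$. For $p\in\CC[\x]_d$ define
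\[
p^\pm(z):=(1\pm\lambda(z))^d\,p\big(z/(1\pm\lambda(z))\big)\,,
\]
which are polynomials of degree at most $d$. The maps $z\mapsto z/(1\pm\lambda(z))$ move points of $S$ by at most $2\eta$. So \eqref{eq:holder} gives $\|p^\pm\|_S\le e^{Cd/\ell}\|p\|_S$. Since $p(z^0)=(1+\lambda(z^0))^dp^-(w)$ for all $p$ and $d$, we obtain
\[
V(z^0)\le V(w)+\log(1+\lambda(z^0))+C/\ell\,.
\]
Taking $d=\ell$, we get $p_w^+(z^0)=(1+\lambda(z^0))^\ell e^{\ell V(w)}\ge e^{\ell V(z^0)-C}$. A constant multiple of $p_w^+$ satisfies \eqref{eq:near}.

\emph{Step 2: the case $1\le\ell\le\lceil d/(n+2)\rceil$.} Choose Fekete points of $S$ for $\CC[\x]_\ell$, that is, points maximizing the modulus of the Vandermonde determinant. Let $q=(p_j)$ be their Lagrange polynomials. There are between $n+1$ and $d^C$ of them, and $\|p_j\|_S=1$. Interpolating the polynomials \eqref{eq:near} gives
\[
d^{-C}e^{\ell V}\le|q|\le d^Ce^{\ell V}\qquad\text{on }\CC^n\,.
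\]
Let $\|f\|_S=1$ and $s:=d+n+1-(n+2)\ell\ge0$. Apply Theorem \ref{th:skoda} with $\varphi=2sV$. Here $I\le d^C\int e^{-2(n+1)V}\le d^C$, so
\[
f=\sum_jp_jh_j\,,\qquad\int|h|^2e^{-2(d-\ell+n+1)V}\le d^C\,.
\]
By \eqref{eq:deg}, $\deg h_j<d-\ell+1$. By \eqref{eq:mean}, $\|h_j\|_S\le d^C$.

\emph{Step 3: the general case.} By symmetry assume $1\le\ell\le d/2$. Write $\ell$ as a sum of at most $n+2$ positive integers, each at most $\lceil d/(2n+4)\rceil$. Split off these degrees one after another. The remaining degree stays at least $d/2$, so Step 2 applies each time.
\end{proof}

\subsection{Spherical harmonics}
We recall standard facts; see \cite{DX}. Let $\sigma$ be the uniform probability measure on $\Sp$, and let $\langle f,h\rangle:=\int f\bar h\,d\sigma$. We have $\mathcal P_d=\bigoplus_{l\le d}\mathcal H_l$, where the space $\mathcal H_l$ of harmonics of degree $l$ is irreducible under $O(n+1)$, also after complexification. Its dimension $N_l$ is a polynomial in $l$ of degree $n-1$. The orthogonal projection $\Pi_l$ onto $\mathcal H_l$ has kernel $Z_l(x\cdot y)=N_lR_l(x\cdot y)$. Here $R_l$ is the Gegenbauer polynomial with $R_l(1)=1$. It satisfies $|R_l|\le1$ on $[-1,1]$ and
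\begin{equation}\label{eq:rec}
(2l+n-1)\,tR_l(t)=(l+n-1)R_{l+1}(t)+lR_{l-1}(t)\,.
\end{equation}
For a function $K$ on $[-1,1]$, put $(K*f)(x):=\int K(x\cdot y)f(y)\,d\sigma(y)$. We write $\|K\|_{L^p}$ for the $L^p(\sigma)$-norm of $y\mapsto K(x\cdot y)$, which does not depend on $x$.

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
For real $Y\in\mathcal H_{2k}$, define a symmetric operator $A(Y)$ on $\mathcal H_k$ by $A(Y)p:=\Pi_k(Yp)$. Since $Y\perp\mathcal P_{2k-1}$,
\begin{equation}\label{eq:AY}
\Big|\int Yp^2\,d\sigma\Big|=|\langle A(Y)\Pi_kp,\Pi_kp\rangle|\le\|A(Y)\|\int p^2\,d\sigma\qquad(p\in\mathcal P_k\text{ real})\,.
\end{equation}
Let $(Y_i)$ be a real orthonormal basis of $\mathcal H_{2k}$ whose first $N'$ elements span the harmonics even in $x_{n+1}$. Here $N'=\binom{2k+n-1}{n-1}\ge N_{2k}/2$. The operator $\sum_{i\le N_{2k}}A(Y_i)^2$ commutes with $O(n+1)$, so it is scalar. Its trace is
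\[
\iint Z_{2k}(x\cdot y)Z_k(x\cdot y)^2\,d\sigma(x)\,d\sigma(y)=N_k^2\,\lambda_k^2/\lambda_{2k}\,,
\]
where $\lambda_l$ is the leading coefficient of $R_l$. Indeed, $R_k^2-(\lambda_k^2/\lambda_{2k})R_{2k}$ has degree less than $2k$. By \eqref{eq:rec}, $\lambda_l=\prod_{i=0}^{l-1}\frac{2i+n-1}{i+n-1}\asymp2^ll^{-(n-1)/2}$. Consequently
\[
\frac1{N'}\sum_{i\le N'}A(Y_i)^2\preceq Ck^{-(n-1)/2}\,\mathbf I\,.
\]

Let $Y:=(N')^{-1/2}\sum_{i\le N'}\epsilon_iY_i$ with independent uniform signs $\epsilon_i$. For symmetric $d\times d$ matrices with $\|\sum_iA_i^2\|\le v$, the probability that $\|\sum_i\epsilon_iA_i\|\ge r$ is at most $2d\,e^{-r^2/(2v)}$ \cite[Theorem 4.1]{Tropp}. So with probability at least $2/3$,
\[
\|A(Y)\|\le r:=Ck^{-(n-1)/4}\sqrt{\log k}\,.
\]
Since $\sum_iY_i(x)^2=N_{2k}$, the case $d=1$, $v=2$ of the same inequality applies to each value $Y(x)$. Take a geodesic $1/(4k)$-net of $\Sp$ with $O(k^n)$ points. By Bernstein's inequality on great circles, $\|Y\|_\Sp$ is at most twice the maximum of $|Y|$ on the net. Hence $\|Y\|_\Sp\le C\sqrt{\log k}$ with probability at least $2/3$.

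Fix signs for which both bounds hold. By \eqref{eq:AY}, $L(f):=\int f\,(1+Y/r)\,d\sigma$ is a state, and $L(Y)=1/r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
\begin{proof}
We may assume that $k$ is large and $\|f\|_\Sp\le1$. Fix a smooth function $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. No constant below depends on $k$, $L$ or $f$.

\emph{Step 1: zonal kernels.} For a finitely supported sequence $\gamma$, let $K_\gamma:=\sum_l\gamma_lZ_l$, so that $\gamma_l=\int K_\gamma(x\cdot y)R_l(x\cdot y)\,d\sigma(y)$. By \eqref{eq:rec}, $(1-t)K_\gamma=K_{\mathcal D\gamma}$, where
\[
(\mathcal D\gamma)_l=-\frac{\gamma_{l+1}-2\gamma_l+\gamma_{l-1}}2-\frac{(n-1)(\gamma_{l+1}-\gamma_{l-1})}{2(2l+n-1)}\,.
\]
Let $1\le j\le k$. Suppose that $\gamma_l$ is a smooth function of $l$, constant for $l\le k$ and zero for $l\ge3k$, whose $s$-th derivative is $O(j^{-s})$ for each $s\ge0$. In computing $\mathcal D^s\gamma$ for $s\le n$, the factor $1/(2l+n-1)$ matters only for $l\ge k/2$. Hence $|\mathcal D^s\gamma|\le Cj^{-2s}$ for $s\le n$.

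Suppose in addition that $\gamma$ is supported in an interval of length $16j$. Then Parseval's identity gives $\|(1+j^2(1-t))^nK_\gamma\|_{L^2}^2\le Cjk^{n-1}$. As $\|(1+j^2(1-t))^{-n}\|_{L^2}^2\le Cj^{-n}$, we get $\|K_\gamma\|_{L^1}\le C(k/j)^{(n-1)/2}$.

For real $j\in[1,k/4]$, let $K^{j}$ be the kernel with $\gamma_l=\psi((2k-l)/j)$. The last estimate applies to $K^j-K^{2j}$ when $j\le k/8$, and to $K^j$ itself when $j>k/8$. Summing a geometric series gives
\begin{equation}\label{eq:Kj}
\|K^j\|_{L^1}\le C(k/j)^{(n-1)/2}\,.
\end{equation}

\emph{Step 2: states and zonal kernels.} We claim that, for every real polynomial $K$ of degree at most $2k$ and every continuous $h$,
\begin{equation}\label{eq:LK}
|L(K*h)|\le C\|K\|_{L^1}\|h\|_\Sp\,.
\end{equation}
Let $\tilde K$ be the kernel with $\gamma_l=\psi(4-l/k)$, which reproduces $\mathcal P_{2k}$. Step 1 with $j=k$ and the bound $|Z_l|\le N_l$ give $|\tilde K(t)|\le Ck^n(1+k^2(1-t))^{-n}$. With $\nu:=\lfloor k/n\rfloor$, the formula
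\[
J(\cos\vartheta):=\nu^{-2}\Big|\sum_{s=0}^{\nu-1}e^{s(\mathrm i\vartheta-1/\nu)}\Big|^2
\]
defines a polynomial of degree less than $\nu$. Summing the geometric series shows that $J(t)\asymp(1+k^2(1-t))^{-1}$ on $[-1,1]$. So $W:=Ck^nJ^n$ has degree at most $k$ and satisfies $W\ge|\tilde K|$ and $\|W\|_{L^1}\le C$. It follows that
\[
P(x\cdot y):=\int W(x\cdot u)\,|K(u\cdot y)|\,d\sigma(u)
\]
defines a polynomial $P$ of degree at most $k$, with $P\ge|K|$ on $[-1,1]$ and $\|P\|_{L^1}\le C\|K\|_{L^1}$.

By the Markov--Luk\'acs theorem, $P\pm K\in Q_k(\{1-t^2\})$. For fixed $y\in\Sp$, the function $1-(x\cdot y)^2$ is a sum of squares of linear forms on $\Sp$. Hence $|L(K(x\cdot y))|\le L(P(x\cdot y))$, with $L$ acting on $x$. Integrating in $y$ proves \eqref{eq:LK}, because $\int P(x\cdot y)\,d\sigma(y)$ is the constant $\|P\|_{L^1}$.

Taking $K=K^{k/4}$ gives
\begin{equation}\label{eq:bulk}
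|L(h)|\le C\|h\|_\Sp\qquad(\deg h\le3k/2)\,.
\end{equation}
From now on $j:=\sqrt k$. By \eqref{eq:Kj} and \eqref{eq:LK}, $|L(K^j*f)|\le Ck^{(n-1)/4}$. It remains to bound $L(f^\sharp)$, where
\[
f^\sharp:=f-K^j*f=\sum_l\chi_l\Pi_lf\,,\qquad\chi_l:=1-\psi(|2k-l|/j)\,.
\]

\emph{Step 3: decomposition along great circles.} Let $\zeta$ range over the vectors of $\CC^{n+1}$ whose real and imaginary parts are orthonormal. Let $d\zeta$ be the $O(n+1)$-invariant probability measure on this set; it is also invariant under $\zeta\mapsto e^{\mathrm i\vartheta}\zeta$. Put $w_\zeta(x):=\zeta\cdot x$. Then $w_\zeta^l$ is a harmonic of degree $l$, and $\int|w_\zeta|^{2l}d\sigma=\binom{l+(n-1)/2}{l}^{-1}$. Schur's lemma and a comparison of traces give
\begin{equation}\label{eq:plane}
\Pi_lh=c_l\int\langle h,w_\zeta^l\rangle\,w_\zeta^l\,d\zeta\,,\qquad c_l:=N_l\binom{l+(n-1)/2}{l}\asymp l^{3(n-1)/2}\,.
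\end{equation}
Therefore $f^\sharp=\int F_\zeta\,d\zeta$ with $F_\zeta:=\sum_l\chi_lc_l\langle f,w_\zeta^l\rangle w_\zeta^l$.

Write $\Delta\gamma_l:=\gamma_l-\gamma_{l-1}$. Call a sequence $\gamma$ \emph{admissible} if it is supported in $[k/4,3k]$ and $\sum_l|\Delta^s\gamma_l|\le C_sj^{1-s}$ for all $s\ge0$. For such a sequence and every $r\ge2$,
\begin{equation}\label{eq:packet}
\Big|\sum_l\gamma_lw_\zeta(x)^l\Big|\le C_r\,\Omega_r(x,\zeta)\,,\qquad\Omega_r(x,\zeta):=j\,(1+j|x-\re\zeta|)^{-r}\,.
\end{equation}
Indeed, with $w=w_\zeta(x)$ we have $|x-\re\zeta|^2=|1-w|^2+(1-|w|^2)$, while
\[
\Big|(1-w)^s\sum_l\gamma_lw^l\Big|=\Big|\sum_l\Delta^s\gamma_l\,w^l\Big|\le C_sj^{1-s}\exp\big(-j^2(1-|w|^2)/8\big)\,.
\]

\emph{Step 4: a local estimate.} Put $\rho:=e^{1/j}$ and
\[
b_\zeta:=\sum_l\chi_lc_l\rho^{2k-l}w_\zeta^l\,,\qquad\phi(\zeta):=\langle f,b_\zeta\rangle\,.
\]
Clearly $|\phi|\le k^C$. Since $\Delta^sc_l=O(l^{3(n-1)/2-s})$, the sequence $\chi_lc_l\rho^{2k-l}/c_{2k}$ is admissible. For $h\in L^2(\sigma)$, the functions $\zeta\mapsto\langle h,w_\zeta^l\rangle$ are mutually orthogonal, by invariance under $\zeta\mapsto e^{\mathrm i\vartheta}\zeta$. So \eqref{eq:plane} gives
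\begin{equation}\label{eq:bessel}
\int|\langle h,b_\zeta\rangle|^2\,d\zeta=\sum_l\chi_l^2c_l\rho^{2(2k-l)}\|\Pi_lh\|_{L^2}^2\le Cj^{3(n-1)}\|h\|_{L^2}^2\,.
\end{equation}
Fix $x\in\Sp$ and let $\delta:=k^{\varepsilon/n}/j$. The set $\mathcal Z:=\{\zeta:|x-\re\zeta|\le\delta\}$ has measure at most $C\delta^n$. Let $h$ equal $f$ within distance $2\delta$ of $x$, and $0$ elsewhere. Fix $r$ large in terms of $\varepsilon$. By \eqref{eq:packet}, $|\phi(\zeta)-\langle h,b_\zeta\rangle|\le C_\varepsilon$ on $\mathcal Z$. Off $\mathcal Z$ we have $|\phi|\,\Omega_r\le C_\varepsilon$. The Cauchy--Schwarz inequality and \eqref{eq:bessel} now yield
\begin{equation}\label{eq:local}
\int|\phi(\zeta)|\,\Omega_r(x,\zeta)\,d\zeta\le C_\varepsilon\big(1+j\cdot j^{3(n-1)/2}\delta^n\big)\le C_\varepsilon k^{(n-1)/4+\varepsilon}\,.
\end{equation}

\emph{Step 5: factorization on each circle.} Since $\langle f,w_\zeta^l\rangle=0$ for $l>2k$,
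\[
\Phi_\zeta(v):=\sum_l\chi_lc_l\langle f,w_\zeta^l\rangle(\rho v)^{2k-l}
\]
is a polynomial in $v$ of degree at most $2j\le k/4$. It satisfies $|\Phi_\zeta(e^{\mathrm i\vartheta})|=|\phi(e^{\mathrm i\vartheta}\zeta)|$. By the Riesz factorization, $\Phi_\zeta=A_1A_2$ with $A_1,A_2$ in the Hardy space $H^2$ and $|A_1|^2=|A_2|^2=|\Phi_\zeta|$ on the unit circle. Taking $A_1$ outer with $A_1(0)>0$, or $A_1=A_2=0$ if $\Phi_\zeta=0$, makes the choice measurable in $\zeta$. Let $A_{i,s}$ be the Fourier coefficients of $A_i$, which vanish for $s<0$. With $k':=\lceil k/2\rceil$, define
\[
a_{i,\zeta}:=\sum_{0\le s\le k/4}A_{i,s}\,\rho^{-s}\,w_\zeta^{k'-s}\qquad(i=1,2)\,.
\]
Consider $F_\zeta-w_\zeta^{2(k-k')}a_{1,\zeta}a_{2,\zeta}$ as a polynomial in $w_\zeta$. Its coefficient of $w_\zeta^{2k-s}$ vanishes for $s\le k/4$. For $s>k/4$ this coefficient has modulus at most $\rho^{-s}\|A_1\|_{H^2}\|A_2\|_{H^2}\le k^Ce^{-\sqrt k/4}$.

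On $\Sp$, the function $1-|w_\zeta|^2$ is a sum of squares of linear forms. Hence $\|w_\zeta h\|_L\le\|h\|_L$ when $\deg h<k$, and $|L(w_\zeta^l)|\le1$ for $l\le2k$. It follows that $|L(F_\zeta)|\le\|a_{1,\zeta}\|_L\|a_{2,\zeta}\|_L+C$. Integrating in $\zeta$ gives
\[
|L(f^\sharp)|\le L(H)+C\,,\qquad H:=\int\big(|a_{1,\zeta}|^2+|a_{2,\zeta}|^2\big)\,d\zeta\in\mathcal P_{k+1}\,.
\]
By \eqref{eq:bulk}, $L(H)\le C\|H\|_\Sp$. So it suffices to bound $H$ pointwise.

Because $A_{i,s}=0$ for $s<0$,
\[
a_{i,\zeta}(x)=\int_0^{2\pi}A_i(e^{\mathrm i\vartheta})\,e^{-\mathrm ik'\vartheta}\sum_{s\le k/4}\psi(2+s/j)\,\rho^{-s}\,w_{e^{\mathrm i\vartheta}\zeta}(x)^{k'-s}\,\frac{d\vartheta}{2\pi}\,.
\]
The coefficients of the inner sum, indexed by $l=k'-s$, form an admissible sequence: they are smooth at scale $j$ and decay exponentially at that scale, and the jump at $s=k/4$ is $O(e^{-\sqrt k/4})$. As $\vartheta$ varies, $\re(e^{\mathrm i\vartheta}\zeta)$ runs along a great circle at unit speed, so $\int_0^{2\pi}\Omega_r(x,e^{\mathrm i\vartheta}\zeta)\,d\vartheta\le C$. By \eqref{eq:packet} and the Cauchy--Schwarz inequality,
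\[
|a_{i,\zeta}(x)|^2\le C_r\int_0^{2\pi}|\phi(e^{\mathrm i\vartheta}\zeta)|\,\Omega_r(x,e^{\mathrm i\vartheta}\zeta)\,d\vartheta\,.
\]
Integrating in $\zeta$ and using \eqref{eq:local} gives $H(x)\le C_\varepsilon k^{(n-1)/4+\varepsilon}$, which completes the proof.
\end{proof}

\end{document}
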